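# Iterated Limit Operation for Constructing the Strongest Equation-Type Optimality Conditions of Polynomial Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** By sending a penalty parameter to infinity, Iori and Ohtsuka derived polynomial equations that hold at every local minimizer of an equality-constrained polynomial optimization problem. Their equations can have infinitely many solutions even when the local minimizer is unique. We follow their limit by a second one and obtain a finite list of irreducible algebraic sets with multiplicities. Without any constraint qualification, compactness, or genericity assumption, we prove that every irreducible component of the Zariski closure of the set of local minimizers is on this list and has odd multiplicity. Testing the members with a decision procedure for the reals therefore gives the strongest necessary condition that polynomial equations over the chosen coefficient field can express. For data of degree at most $d$ in $n$ variables, the $k$-dimensional members have total degree at most $(2d-1)^{n-k}$. Each component of codimension $c$ of the closure is defined, near its general point, by $c$ equations of degree at most $(3^c-1)d/2$. We also determine the strongest first-order equations that are valid for all polynomial costs on a given feasible set.

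**Keywords:** Nonlinear programming, optimality condition, penalty function, conormal variety

## 1. Introduction

A necessary optimality condition is useful to the extent that few points other than minimizers satisfy it. The Karush-Kuhn-Tucker (KKT) conditions may miss minimizers when no constraint qualification holds. The Fritz John (FJ) conditions miss none, but they accept every feasible point at which the constraint gradients are dependent.

Iori and Ohtsuka [13, Theorem 5.1] found equations that miss no minimizer and can be more selective than the FJ conditions. They started from the penalty argument behind the approximate-KKT conditions [2] and performed the limit symbolically. Their theorem does not control the size of the solution set, which can be much too large. For instance, the problem

$$\min\ 3x_1^4-4x_1^3+x_1^4x_2^2+x_3\quad\text{s.t. } x_3^2=0 \tag{1.1}$$

has the single local minimizer $(1,0,0)$ and no KKT point. The FJ conditions accept the whole feasible plane, and the equations of [13] accept the whole $x_2$-axis in addition to the minimizer.

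Other symbolic methods compute isolated local minimizers under regularity or genericity assumptions [3, 12]. The deformation method of Jeronimo and Perrucci [14] needs no regularity and returns a finite set meeting every compact connected component of the set of global minimizers. Abril Bucero and Mourrain [1] and Mai and Magron [16] recurse on singular loci. The KKT varieties obtained in [16] cover all local minimizers, but may have larger dimension than the set of minimizers.

No system of equations can do better than to define the Zariski closure of the set of local minimizers. In principle, this closure is computable by quantifier elimination [4] and real radical computations. To our knowledge, the degree bounds available for its equations by that route are $d^{O(n)}$ or larger; see [19] and the discussion in [16, Section 2.1]. Our contribution is to locate the closure inside an explicit limit of the penalty method and to bound its complexity.

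- We let the weight of the localizing term tend to zero after the penalty parameter has tended to infinity. Every irreducible component of the closure then appears *exactly* in the limit, with *odd* multiplicity. For (1.1), parity alone removes all spurious solutions.
- Each of these components is defined near its general point by equations of degree *linear* in $d$ for fixed $n$. In contrast, the equations of [13] can require degree $d^{n-2}$.
- The first limit contains the strongest first-order equations valid for all polynomial costs, again among its components of odd multiplicity. Quantifying over all costs follows Gould and Tolle [11].

The closest earlier idea is due to Maxim, Rodriguez, and Wang [17]. Building on Ginsburg [10], they describe limits of complex critical points by cycles of conormal varieties. Our limit operation is of that type, and the new issue is its relation to real local minimizers. Real conormal cycles modulo two were studied by Fu and McCrory [8]. Our degree argument combines multiplier ideals [15] with the successive choice of low-degree equations used by Walsh [20].

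We study the constrained optimization problem (COP)

$$\min_{x\in\mathbf R^n} f(x)\quad\text{s.t. } g_1(x)=\dots=g_m(x)=0, \tag{1.2}$$

where $f$ and the $g_i$ are real polynomials of degree at most $d$, with $d\ge1$. Its feasible set is $\mathcal X$, and its set of local minimizers, strict or not, is $M$. Inequalities can be put in this form by squared slack variables, which then count toward $n$.

Section 2 collects the tools. Section 3 defines the two limits and computes an index of the penalty function. Section 4 relates the limits to $M$, and Section 5 states the algorithm and the main theorems. Section 6 gives examples, and Section 7 lists remaining questions.

**Notations**

Fix a field $K\subset\mathbf R$ containing the coefficients of (1.2). An *algebraic set* is the set $\mathcal V(I)$ of complex zeros of an ideal $I$ of polynomials over $K$. Irreducibility and the Zariski closure $\overline A$ refer to $K$ unless we say "complex". The complex components of an irreducible set are conjugate, so they have the same dimensions and multiplicities. The empty set is regarded as having every pure dimension. We write $\dim_zM$ for the local dimension of the semialgebraic set $M$ at $z$, and $B_\delta(z)$ for the closed real ball. Finally, $h:=g_1^2+\dots+g_m^2$.

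## 2. Mathematical Preliminaries

We use [4, 5] for basic real and complex algebraic geometry, [9] for cycles, and [15] for multiplier ideals.

### 2.1. Cycles and conormal varieties

Let $(x,v)$ be coordinates on $\mathbf C^n\times\mathbf C^n$. If $\mathcal V(I)$ has pure dimension $n$, the *cycle* $[I]=\sum\mu_jV_j$ lists its irreducible components $V_j$. The multiplicity $\mu_j$ is the length of the local ring of $K[x,v]/I$ at $V_j$. Intersection multiplicities with $[I]$ are defined by linearity. Thus a transversal intersection at a nonsingular point of $\mathcal V(I)$ lying on $V_j$ has multiplicity $\mu_j$.

For an irreducible $Z\subset\mathbf C^n$, the *conormal variety* $N(Z)$ is the closure of

$$\{(x,v)\mid x\text{ is a nonsingular point of }Z,\ v^{\mathrm T}\xi=0\text{ for all }\xi\in T_xZ\}.$$

It is irreducible of dimension $n$ and projects onto $Z$.

**Definition 2.1.** *An algebraic set $V\subset\mathbf C^{2n}$ is isotropic if the form $v^{\mathrm T}dx$ pulls back to zero under every holomorphic map into $V$.*

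Equivalently, the form vanishes on a dense open part of every complex irreducible subvariety of $V$. It then also vanishes along real analytic arcs in $V$.

**Lemma 2.1.** *Let $T$ be isotropic and irreducible, over $K$ or $\mathbf C$, and let $Z$ be the closure of its projection to $x$-space. Then $T\subset N(Z)$, with equality if $\dim T=n$.*

*Proof.* At a general point $(x,v)$, the projection $T\to Z$ is a submersion. Hence $v$ annihilates $T_xZ$. □

### 2.2. Limit operation

For an ideal $I\subset K[x,v]$ and $\phi\in K[x]$, let $I_\rho$ be generated by the polynomials $q(x,\rho v-\nabla\phi(x))$ with $q\in I$. Regarding $\rho$ as a variable, define

$$\tilde I:=I_\rho:\rho^\infty,\qquad \mathcal L_\phi I:=\tilde I|_{\rho=0}\subset K[x,v].$$

This ideal can be computed with a Gröbner basis. The next two lemmas are forms of standard facts on specialization [9, 10].

**Lemma 2.2.** *Suppose that $\mathcal V(I)$ has pure dimension $n$.*

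*(a) The set $\mathcal V(\mathcal L_\phi I)$ has pure dimension $n$. It consists of the limits of sequences $p_i\in\mathcal V(I_{\rho_i})$ with $0\ne\rho_i\to0$.*

*(b) Let $F:\mathbf C^{2n}\to\mathbf C^n$ be polynomial. Suppose that $p$ is the only zero of $F$ on $\mathcal V(\mathcal L_\phi I)$ in a compact neighborhood $B$ of $p$. For small $\rho\ne0$, the cycle $[I_\rho]$ meets $\{F=0\}$ in finitely many points of $B$, all interior. Their total multiplicity equals the intersection multiplicity of $[\mathcal L_\phi I]$ and $\{F=0\}$ at $p$.*

*Proof.* The set $\mathcal V(\tilde I)$ is the closure, in either topology, of its part with $\rho\neq0$. That part is isomorphic to $\mathcal V(I)\times(\mathbf C\setminus\{0\})$. Together with the principal ideal theorem, this gives (a).

Since $\rho$ is not a zero divisor modulo $\tilde I$, the cycles in (b) are the sections of $[\tilde I]$ by the hyperplanes $\rho=\text{const}$ [9, Lemma 1.7.2]. Near $(p,0)$, the equations $F=0$ cut $[\tilde I]$ in a one-dimensional cycle on which $\rho$ is finite. Intersections with divisors commute, so both numbers equal the local degree of $\rho$ on this cycle. By (a), all intersection points in $B$ tend to $p$. □

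**Lemma 2.3.** *If, in addition, $\mathcal V(I)$ is isotropic, then $\mathcal V(\mathcal L_\phi I)$ is isotropic and $\phi$ takes finitely many values on it.*

*Proof.* The map $(x,v,\rho)\mapsto(x,\rho v-\nabla\phi)$ sends $\mathcal V(\tilde I)$ into $\mathcal V(I)$. Hence $d\phi=\rho\,v^{\mathrm T}dx$ on $\mathcal V(\tilde I)$.

Let $T$ be a complex irreducible subvariety of $\mathcal V(\tilde I)\cap\{\rho=0\}$. Blow up $T$ in a complex component of $\mathcal V(\tilde I)$ containing it, and normalize. This gives a prime divisor $E$ that maps onto $T$. Near a general point of $E$ there are coordinates $(t,s)$ with $E=\{t=0\}$ and $\rho=t^a$, where $a\ge1$.

From $d\phi=t^av^{\mathrm T}dx$, we see that $\phi$ has a constant value $\phi_0$ on $E$ and that $t^a$ divides $\partial_t\phi$. Thus $t^{a+1}$ divides $\phi-\phi_0$, and $v^{\mathrm T}\partial_sx=t^{-a}\partial_s\phi$ vanishes on $E$. Since $E\to T$ is generically a submersion, both $d\phi$ and $v^{\mathrm T}dx$ vanish on $T$. □

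### 2.3. Multiplier ideals

These are used only in Subsection 4.2. Let $\mathfrak A=\prod\mathfrak a_i^{\lambda_i}$ be a formal product of nonzero polynomial ideals with rational exponents $\lambda_i\ge0$. Let $E$ be a prime divisor on a smooth variety with a birational morphism $\pi$ to the affine space. Its *center* is the closure of $\pi(E)$. Let $k_E$ be the order of the Jacobian of $\pi$ along $E$, and put $a_E:=\sum\lambda_i\operatorname{ord}_E\mathfrak a_i$. The *multiplier ideal* is

$$\mathcal J(\mathfrak A):=\{q\mid \operatorname{ord}_Eq>a_E-k_E-1\text{ for all }E\}.$$

We call $\mathfrak A$ *log canonical* on an open set if $a_E\le k_E+1$ whenever the center of $E$ meets that set. Both notions are local and can be checked on one log resolution. For $x\in\mathcal V(\mathfrak a)$, let $\operatorname{lct}_x\mathfrak a$ be the largest $\lambda$ for which $\mathfrak a^\lambda$ is log canonical near $x$.

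**Lemma 2.4.** *(a) If $\mathfrak a_i$ is generated in degrees at most $e_i$, then $\mathcal J(\mathfrak A)$ is generated in degrees at most $t:=\lfloor\sum\lambda_ie_i\rfloor$.*

*(b) If nonzero polynomials $p_1,\dots,p_c$ vanish at $x$, then $\operatorname{lct}_x\langle p_1^{b_1},\dots,p_c^{b_c}\rangle\le\sum1/b_i$ for all positive integers $b_i$.*

*Proof.* After homogenization, Nadel's vanishing theorem [15, Section 9.4] gives $H^i(\mathcal J(t-i))=0$ on projective space for all $i>0$. Mumford's regularity theorem [15, Section 1.8] then gives (a). Part (b) follows from $\operatorname{lct}_x\langle p^b\rangle\le1/b$ and the inequality $\operatorname{lct}_x(\mathfrak a+\mathfrak b)\le\operatorname{lct}_x\mathfrak a+\operatorname{lct}_x\mathfrak b$ of Demailly and Kollár [6]. □

## 3. Penalty Function and its Index Property

The gradient of the localized penalty function $f(x)+\frac\sigma2\|x-y\|^2+rh(x)$ is

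$$\Phi(x;y,\sigma,r):=\nabla f(x)+\sigma(x-y)+r\nabla h(x).$$

In [13], the weight is fixed at $\sigma=2$. We let $r\to\infty$ and then $\sigma\to0$. Symbolically, we define

$$I_1:=\mathcal L_h\langle v_1,\dots,v_n\rangle,\qquad I_2:=\mathcal L_fI_1,\qquad \Lambda_i:=\mathcal V(I_i).$$

The parameter of the first limit is $1/r$, and that of the second is $\sigma$. Thus $\Lambda_1$ consists of the limits of points $(x,r\nabla h(x))$, and $\Lambda_2$ consists of the limits of points $(x,v)$ with $(x,\sigma v-\nabla f(x))\in\Lambda_1$. By Lemmas 2.1–2.3, both sets are isotropic unions of conormal varieties. We write

$$[I_2]=\sum_j\mu_jN(Z_j),\qquad W:=\{x\in\mathbf C^n\mid(x,-\nabla f(x))\in\Lambda_1\}. \tag{3.1}$$

**Proposition 3.1.** *We have $W=\bigcup_jZ_j$, and $f$ and $h$ take finitely many values on $W$. Moreover, $W$ is the set of complex solutions of the equations computed by Algorithm 1 of [13], and every point of $W\cap\mathcal X$ satisfies the FJ conditions.*

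*Proof.* If $(x,v)\in\Lambda_2$, then $x\in W$ because $\Lambda_1$ is closed. If $x\in W$, then $(x,0)\in\Lambda_2$. Hence $W$ is the projection of $\Lambda_2$, and Lemma 2.3 gives the finiteness of the values.

By Lemma 2.2(a), $x\in W$ if and only if there are complex sequences with

$$x_i\to x,\qquad|r_i|\to\infty,\qquad\nabla f(x_i)+r_i\nabla h(x_i)\to0. \tag{3.2}$$

The equations of [13] say that $(1,x,x)$ lies in the tangent cone at the origin of a certain algebraic set. The points of that set with nonzero first coordinate are $r^{-1}(1,x',y')$ with $\Phi(x';y',2,r)=0$. A complex tangent cone is the union of the limits of secant lines [5, Chapter 9, Section 7]. So the equations hold exactly when $\Phi(x_i;y_i,2,r_i)=0$ for some $x_i,y_i\to x$ and $|r_i|\to\infty$, which is equivalent to (3.2).

Finally, the expression in (3.2) is a combination of $\nabla f,\nabla g_1,\dots,\nabla g_m$ with first coefficient $1$. Normalizing the coefficients and passing to a limit shows that these gradients are dependent at $x$. □

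The second limit therefore keeps the solution set of [13], but supplies it with multiplicities and with sets $Z_j$ that may be embedded in larger ones. To use this information, we compute a Brouwer degree. The curve selection argument follows Milnor [18, Section 3].

**Lemma 3.1.** *For each $z\in M$ there is $\delta_0>0$ with the following property. If $0<\delta<\delta_0$ and $\sigma>0$, then for all sufficiently large real $r$ the map $\Phi(\cdot\,;z,\sigma,r)$ has no zero on $\partial B_\delta(z)$ and has degree $1$ on $B_\delta(z)$. In particular, $M\subset W$.*

*Proof.* Consider the semialgebraic sets

$$\Sigma_1:=\{x\in\mathbf R^n\setminus\{z\}\mid\exists a\ge0,\,b>0:\ (x,-a\nabla f(x)-b(x-z))\in\Lambda_1\},$$
$$\Sigma_2:=\{x\in\mathbf R^n\setminus\{z\}\mid\exists a\ge0,\,b>0:\ a\nabla h(x)+b(x-z)=0\}.$$

Suppose that $\Sigma_1$ accumulates at $z$. Curve selection gives an analytic semialgebraic arc with $x(0)=z$ and $x(t)\in\Sigma_1$ for small $t>0$. We can choose $a(t),b(t)$ semialgebraic, hence analytic for small $t>0$. The isotropy of $\Lambda_1$ gives

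$$a(t)\frac d{dt}f(x(t))+\frac{b(t)}2\frac d{dt}\|x(t)-z\|^2=0.$$

Since $h$ takes finitely many values on $\Lambda_1$ and $h(z)=0$, the arc is feasible. Hence $f(x(t))\ge f(z)$. By analyticity, the first term is nonnegative and the second is positive for small $t>0$, a contradiction. The same computation, with $h\ge0$ in place of $f$, shows that $\Sigma_2$ does not accumulate at $z$. Choose $B_{\delta_0}(z)$ disjoint from both sets.

For large $r$, the homotopy $\tau\nabla f+\sigma(x-z)+r\nabla h$, $\tau\in[0,1]$, has no zero on $\partial B_\delta(z)$. Otherwise a limit of such zeros would lie in $\Sigma_1$. The homotopy $\sigma(x-z)+\tau r\nabla h$ has none either, since such a zero would lie in $\Sigma_2$. The degree is therefore that of $\sigma(x-z)$, which is $1$.

Taking $\sigma=1$ and $\delta\to0$, we obtain zeros that satisfy (3.2) with limit $z$. □

## 4. Local Minimizers in the Limit Cycle

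We repeatedly use the following observation: a feasible point sufficiently close to $z\in M$ and having the cost $f(z)$ is itself in $M$.

### 4.1. Essential sets and their multiplicities

**Definition 4.1.** *An irreducible algebraic set $Z$ is essential if it has a nonsingular real point near which $Z\cap\mathbf R^n$ and $M$ coincide.*

Near such a point, $Z\cap\mathbf R^n$ is a manifold of dimension $\dim Z$, and it is Zariski dense in $Z$. Consequently,

$$Z\subset\overline M\subset W\cap\mathcal V(g).$$

**Lemma 4.1.** *For every open ball $U\subset\mathbf R^n$, and for $U=\mathbf R^n$, the irreducible components of $\overline{M\cap U}$ are essential. The largest of their dimensions is $\dim(M\cap U)$.*

*Proof.* A component $Z$ has a nonsingular point $z\in M\cap U$ lying on no other component. Near $z$ we have $M\subset Z$. Conversely, $Z\subset W\cap\mathcal V(g)$ by Lemma 3.1. By Proposition 3.1, the real points of $Z$ near $z$ are therefore feasible with cost $f(z)$, so they belong to $M$. They form a manifold of dimension $\dim Z$ in $M\cap U$, which also proves the last claim. □

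**Proposition 4.1.** *Every essential set is one of the sets $Z_j$ in (3.1), and its multiplicity $\mu_j$ is odd.*

*Proof.* Let $Z$ be essential of dimension $k$. Let $S$ be a nonempty manifold of nonsingular points of $Z$ that is open in both $Z\cap\mathbf R^n$ and $M$.

*Step 1: choice of a neighborhood.* By Lemma 2.1, each complex component of $\Lambda_2\cap(Z\times\mathbf C^n)$ either lies in $N(Z)$ or projects into a variety of dimension less than $k$. Choose $z_0\in S$ outside these varieties. By Proposition 3.1, every real point of $W$ near $z_0$ has $h=0$ and $f=f(z_0)$, so it lies in $S$. Hence, for small $\varepsilon>0$,

$$x\in B_{2\varepsilon}(z_0),\ (x,v)\in\Lambda_2\ \Longrightarrow\ x\in S,\ (x,v)\in N(Z). \tag{4.1}$$

Let $\Omega$ be the set of real $(x,v)\in N(Z)$ with $x\in S$, $\|x-z_0\|<2\varepsilon$, and $\|v\|<2\varepsilon$. It is an open part of the normal bundle of $S$. After shrinking $\varepsilon$, the map $(x,v)\mapsto x+v$ is injective on $\Omega$ and has invertible differential.

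*Step 2: $N(Z)$ is a component of $\Lambda_2$.* Fix $(z,w)\in\Omega$ with $\|z-z_0\|<\varepsilon$ and $\|w\|<\varepsilon$. Let $0<\delta<\min(\varepsilon,\delta_0)$, where $\delta_0$ is given by Lemma 3.1 for $z$. By (4.1) and injectivity, for every $\tau\in[0,1]$,

$$x\in B_\delta(z),\ (x,z+\tau w-x)\in\Lambda_2\ \Longrightarrow\ x=z. \tag{4.2}$$

Consider zeros of $\Phi(\cdot\,;z+\tau w,\sigma,r)$ in $B_\delta(z)$, where $\tau$ may vary with $\sigma$ and $r$. Any limit $(x,\tau)$ as $r\to\infty$ satisfies

$$(x,\sigma(z+\tau w-x)-\nabla f(x))\in\Lambda_1.$$

Any further limit as $\sigma\to0$ satisfies the premise of (4.2).

It follows that for all small $\sigma>0$, and all large $r$ depending on $\sigma$, no such zero lies on $\partial B_\delta(z)$. Put $y:=z+w$. By homotopy in $\tau$ and Lemma 3.1,

$$\deg\big(\Phi(\cdot\,;y,\sigma,r),B_\delta(z)\big)=1. \tag{4.3}$$

In particular, zeros exist for $\tau=1$. Taking the two limits and using (4.2) gives $(z,w)\in\Lambda_2$. The pairs $(z,w)$ fill a real $n$-dimensional manifold, which is Zariski dense in $N(Z)$. Thus $N(Z)$ is a component of $\Lambda_2$. Let $\mu$ be its multiplicity.

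*Step 3: parity.* Choose $(z,w)$ on no other component of $\Lambda_2$. The affine space $\{x+v=y\}$ meets $N(Z)$ transversally at $(z,w)$. Shrink $\delta$ so that it meets $\Lambda_2$ nowhere else over the closed complex ball $D$ of center $z$ and radius $\delta$.

Apply Lemma 2.2(b) to the second limit. For small $\sigma$, the cycle $[I_1]$ meets $\{v+\nabla f(x)+\sigma(x-y)=0\}$ over $D$ in finitely many points. They lie over the interior of $D$ and have total multiplicity $\mu$. Now apply the lemma to the first limit at each of these points. For large $r$, the map $\Phi(\cdot\,;y,\sigma,r)$ has exactly $\mu$ zeros in $D$, counted with multiplicity, and none on $\partial D$.

Subtract from this map a small real vector that is a regular value of the complex map. The $\mu$ zeros become simple, and the nonreal ones occur in conjugate pairs. By (4.3), the real ones have Jacobian signs that add up to $1$. Hence $\mu$ is odd. □

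### 4.2. Degrees of the sets and of their equations

**Proposition 4.2.** *For each $k$, we have $\sum_{\dim Z_j=k}\mu_j\deg Z_j\le(2d-1)^{n-k}$.*

*Proof.* Let $A_1,A_2\subset\mathbf C^n$ be general affine subspaces of codimensions $k$ and $n-k$. If $\dim Z_j=k$, then $A_1$ meets $Z_j$ transversally in $\deg Z_j$ nonsingular points. The space $A_2$ meets the conormal space at each of them in one point. A general translate of $A_1\times A_2$ misses the pairwise intersections of the components of $\Lambda_2$, since these have dimension less than $n$.

We thus obtain isolated points of $\Lambda_2\cap(A_1\times A_2)$ whose total multiplicity is the sum in the statement. By two applications of Lemma 2.2(b), the system

$$x\in A_1,\qquad\sigma^{-1}(\nabla f(x)+r\nabla h(x))\in A_2$$

has at least that many isolated solutions, counted with multiplicity, for suitable $\sigma$ and $r$. It consists of $n-k$ equations of degree at most $2d-1$ on $A_1\cong\mathbf C^{n-k}$. Bézout's inequality completes the proof. □

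Equality holds for $f=0$ and $g=(x_1^d,\dots,x_{n-k}^d)$. Although the degree of a set can be large, essential sets admit equations of low degree. The key is a low-degree substitute for a Jacobian determinant, which remains useful when the given equations are not reduced.

**Lemma 4.2.** *Let $Y$ be an irreducible component of $\mathcal V(p_1,\dots,p_c)$ of dimension $k=n-c$, and put $e:=\sum\deg p_i$.*

*(a) There are $c$ polynomials of degree at most $e$ that vanish on $Y$ and have independent gradients at its general point.*

*(b) Let $k\ge1$, and let $u=(u_1,\dots,u_k)$ be a polynomial map over $K$ with $\deg u_1\le d$ and $u_2,\dots,u_k$ linear. Suppose that $u(Y)$ is dense in $\mathbf C^k$. Then some $Q\in K[x]$ of degree at most $2e+d$, not identically zero on $Y$, has the following property: if $z\in Y$ is isolated in its fiber of $u|_Y$ and $Q(z)\ne0$, then $u|_Y$ is biholomorphic near $z$.*

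*Proof.* For $c=0$, take the Jacobian determinant of $u$ as $Q$. Assume $c\ge1$.

(a) Put $b:=\prod\deg p_i$ and $\mathfrak a:=\langle p_i^{\,b/\deg p_i}\mid1\le i\le c\rangle$. Let $\pi:\tilde X\to\mathbf C^n$ be a log resolution of $\mathfrak a$ that is an isomorphism outside $\mathcal V(\mathfrak a)$. Let $\lambda$ be the value of $\operatorname{lct}_x\mathfrak a$ at a general point $x$ of $Y$. Lemma 2.4(b) gives $\lambda b\le e$.

The product $\mathfrak a^\lambda$ is log canonical near that point, and some divisor $E_0\subset\tilde X$ with $\pi(E_0)=Y$ has $a_{E_0}=k_{E_0}+1$. Hence $\mathcal J(\mathfrak a^\lambda)$ equals the ideal of $Y$ near the general point of $Y$. Now (a) follows from Lemma 2.4(a).

(b) By generic smoothness, there is a Zariski open set $U\subset\mathbf C^n$ meeting $Y$ with the following properties.

- $Y^\circ:=Y\cap U=\mathcal V(\mathfrak a)\cap U$ is nonsingular, and $u|_{Y^\circ}$ is locally biholomorphic.
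- $\mathfrak a^\lambda$ is log canonical on $U$.
- Over $U$, the map $u\circ\pi$ is a submersion on $\tilde X$ and on every intersection of components of $\pi^{-1}\mathcal V(\mathfrak a)$.

Consider the linear space $H:=\{(x,x')\mid u_i(x)=u_i(x'),\ i\ge2\}$. On $H$, put

$$\psi:=u_1(x)-u_1(x'),\qquad\mathfrak B:=\mathfrak a(x)^\lambda\,\mathfrak a(x')^\lambda\,\langle\psi\rangle.$$

By the third property, $(\pi\times\pi)^{-1}(H)$ is a log resolution of $\mathfrak B$ over $H^\circ:=H\cap(U\times U)$. By adjunction, the divisors cut on it by $E\times\tilde X$ and $\tilde X\times E$ have the same numbers $a_E,k_E$ as $E$. The divisor $\psi=0$ has the numbers $1$ and $0$. Therefore $\mathfrak B$ is log canonical on $H^\circ$.

The intersection of the three divisors given by $E_0\times\tilde X$, $\tilde X\times E_0$, and $\psi=0$ maps onto

$$R:=\{(x,x')\in Y^\circ\times Y^\circ\mid u(x)=u(x')\}.$$

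Blowing up this intersection produces divisors $E$ with $a_E=2a_{E_0}+1$ and $k_E=2k_{E_0}+2$. Thus the closure of every component of $R$ is the center of a divisor with $a_E=k_E+1$.

The diagonal $\Delta$ of $Y^\circ$ is open and closed in $R$. Put $T:=R\setminus\Delta$, and choose a polynomial $G$ on $H$ that vanishes on $T$ but not on $\Delta$. We use the standard tie-breaking perturbation

$$\mathcal J:=\mathcal J\big(\mathfrak B^{1-\eta}\langle G\rangle^{\eta'}\big),$$

with rational numbers $0<\eta\ll\eta'$ and $\eta'\deg G<1$.

On $H^\circ\setminus\mathcal V(G)$, this is the unit ideal, because $(1-\eta)a_E<k_E+1$ there. For the finitely many divisors found above over the components of $T$, we have $(1-\eta)a_E+\eta'\operatorname{ord}_EG\ge k_E+1$. So all elements of $\mathcal J$ vanish on $\overline T$. By Lemma 2.4(a), some $\Theta\in\mathcal J$ of degree at most $2e+d$ does not vanish identically on $\Delta$. Set $Q(x):=\Theta(x,x)$.

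If $z$ is isolated in its fiber, then $u|_Y$ is a finite branched covering near $z$. If it has at least two sheets, its general fibers contain pairs of distinct points of $Y^\circ$ tending to $z$. Then $(z,z)\in\overline T$ and $Q(z)=0$. If it has one sheet, it is biholomorphic, because $\mathbf C^k$ is normal. □

**Proposition 4.3.** *For an essential set $Z$ of codimension $c$, there are $c$ polynomials over $K$ of degree at most $(3^c-1)d/2$ that vanish on $Z$ and have independent gradients at its general point.*

*Proof.* Choose polynomials $p_1,p_2,\dots$ vanishing on $Z$ successively, subject to two conditions: $\deg p_i\le3^{i-1}d$, and all components of $\mathcal V(p_1,\dots,p_i)$ containing $Z$ have codimension $i$. Suppose that the sequence cannot be extended after $l$ terms, where $0\le l\le c$. Their degrees add up to some $e\le(3^l-1)d/2$.

A vector space over $K$ is not a finite union of proper subspaces. Hence some component $Y\supset Z$ of $\mathcal V(p_1,\dots,p_l)$ satisfies

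$$\text{every polynomial of degree at most }3^ld\text{ that vanishes on }Z\text{ vanishes on }Y. \tag{4.4}$$

In particular, $Y\subset\mathcal V(g)$. By Lemma 4.2(a), it suffices to prove that $Y=Z$.

Suppose that $k:=\dim Y>\dim Z$, and let $z$ be a point as in Definition 4.1. If $f$ takes infinitely many values on $Y$, put $u_1:=f$. Otherwise, let $u_1$ be a coordinate that takes infinitely many values on $Y$. In both cases $u_1$ is nonconstant on every complex component of $Y$. General rational linear forms $u_2,\dots,u_k$ then make $z$ isolated in its fiber of $u|_Y$. The same holds for all nearby points of $Y$, and $u(Y)$ is dense. Lemma 4.2(b) provides $Q$ of degree at most $2e+d\le3^ld$.

By (4.4), $Q$ does not vanish identically on $Z$. Hence $Q(z')\ne0$ for some $z'\in M\cap Z$ arbitrarily close to $z$. Near $z'$, the set $Y\cap\mathbf R^n$ is then a $k$-dimensional manifold of feasible points with coordinates $u$. A coordinate has no local minimum, so $u_1\ne f$. Thus $f$ is constant on this manifold near $z'$. The manifold therefore lies locally in $M$, and hence in $Z$. This contradicts $k>\dim Z$. □

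## 5. Computation of Components and Strongest Necessary Conditions

The results of Section 4 lead to the following procedure. To execute it, we take $K$ to be a real number field or the field of all real algebraic numbers. The theorems hold for every $K\subset\mathbf R$ containing the coefficients.

> **Algorithm 1** Iterated Limit Operation
>
> **Input:** COP (1.2)
> **Output:** Lists $\mathcal Z\supset\mathcal Z^*$ of irreducible algebraic sets, given by their prime ideals
>
> 1. Compute $I_1=\mathcal L_h\langle v_1,\dots,v_n\rangle$ and $I_2=\mathcal L_fI_1$.
> 2. Compute the minimal primes of $I_2$ and their multiplicities $\mu_j$. Eliminate $v$ to obtain the ideals of the $Z_j$.
> 3. Let $\mathcal Z$ consist of the $Z_j\subset\mathcal V(g)$ with odd $\mu_j$.
> 4. Let $\mathcal Z^*$ consist of the essential members of $\mathcal Z$.

Steps 1–3 use only commutative algebra and no sign tests. Definition 4.1 is a first-order sentence over the reals, so Step 4 is decidable [4].

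**Theorem 5.1.** *For every COP (1.2), the following statements hold.*

*(a) Every local minimizer $\hat x$ lies on a member $Z\in\mathcal Z^*\subset\mathcal Z$ with $\dim Z=\dim_{\hat x}M$. In particular, every strict local minimizer lies on a finite member.*

*(b) Every point of a member of $\mathcal Z$ satisfies the equations of [13]. Every real such point is feasible and satisfies the FJ conditions. The cost takes finitely many values on these points.*

*(c) The $k$-dimensional members of $\mathcal Z$ have total degree at most $(2d-1)^{n-k}$, even when counted with multiplicity.*

*(d) The union of the members of $\mathcal Z^*$ is exactly $\overline M$. Hence membership in this union implies every necessary condition given by polynomial equations over $K$. If $M$ is finite and $K$ is real closed, membership is necessary and sufficient for local minimality.*

*(e) Each $Z\in\mathcal Z^*$ of codimension $c$ is an irreducible component of the zero set of $c$ polynomials over $K$ of degree at most $(3^c-1)d/2$. Their gradients are independent at the general point of $Z$.*

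*Proof.* By Proposition 4.1, $\mathcal Z^*$ consists of all essential sets.

For (a), choose an open ball $U$ around $\hat x$ with $\dim(M\cap U)=\dim_{\hat x}M$ that meets only those $Z_j$ which contain $\hat x$. Lemma 4.1 gives the required member. Since $f(M)$ is finite, a strict local minimizer is an isolated point of $M$.

Parts (b), (c), and (e) follow from Propositions 3.1, 4.2, and 4.3, respectively.

For (d), essential sets lie in $\overline M$, and the components of $\overline M$ are essential by Lemma 4.1. If $M$ is finite, its points are algebraic over $K$ by (a). When $K$ is real closed, they therefore lie in $K^n$, and $\overline M=M$. □

The KKT conditions have a further feature: they relate $x$ to $\nabla f(x)$ in a way that does not depend on $f$. By Proposition 3.1, the condition of [13] shares this feature, the relation being $\Lambda_1$. We now determine the best relation of this kind. Put

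$$\mathcal N:=\{(z,w)\in\mathcal X\times\mathbf R^n\mid\exists t>0\ \forall x\in\mathcal X:\ 2t\,w^{\mathrm T}(x-z)\le\|x-z\|^2\}.$$

Let $\Lambda^*$ be the union of those components of $[I_1]$ that have odd multiplicity and contain a point of $\mathcal N$ lying on no other component. This selection is again decidable. The nearest-point argument below is related to the dimension results of [7].

**Theorem 5.2.** *For every real polynomial cost $\phi$, every local minimizer $z$ of $\phi$ on $\mathcal X$ satisfies*

$$(z,-\nabla\phi(z))\in\Lambda^*.$$

*Every algebraic set with this property contains $\Lambda^*$. In particular, $\Lambda^*$ depends only on $\mathcal X$ and $K$, and not on the constraints chosen to describe $\mathcal X$.*

*Proof.* The pairs $(z,-\nabla\phi(z))$ in the statement are exactly the points of $\mathcal N$. Indeed, the inequality defining $\mathcal N$ follows from Taylor's formula near $z$ and from the Cauchy-Schwarz inequality away from $z$. For the converse, take $\phi=\|x-z\|^2/(2t)-w^{\mathrm T}(x-z)$. So we must prove that $\overline{\mathcal N}=\Lambda^*$.

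Lemma 3.1, applied to each cost $\phi$, gives $\mathcal N\subset\Lambda_1$. It suffices to show that each irreducible component $V$ of $\overline{\mathcal N}$ is a component of $[I_1]$ of odd multiplicity.

Choose $(z,w)\in\mathcal N\cap V$ on no other component of $\overline{\mathcal N}$. For small $t>0$, the point $z$ is the unique nearest point of $\mathcal X$ to $y:=z+tw$. For real $y'$ near $y$, any nearest point $z'$ is near $z$. Therefore

$$p':=(z',(y'-z')/t)\in\mathcal N\cap V.$$

The image of $V$ under $(x,v)\mapsto x+tv$ thus contains a real neighborhood of $y$. Hence $\dim V=n$, and $V$ is a component of $[I_1]$, say of multiplicity $\mu$.

By generic smoothness, we can choose $y'$ so that $\{x+tv=y'\}$ meets $\Lambda_1$ only at nonsingular points, and transversally. This affine space is the graph of $-\nabla\phi$ for $\phi:=\|x-y'\|^2/(2t)$. Consider the COP with cost $\phi$ over the field $\mathbf R$. Its minimizer $z'$ is isolated in the corresponding set $W$, so $\{z'\}$ is essential. By Proposition 4.1, $\{z'\}\times\mathbf C^n$ has odd multiplicity in $[\mathcal L_\phi I_1]$.

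Lemma 2.2(b), with $F=v$, identifies this number with the intersection multiplicity of $[I_1]$ and the graph at $p'$. That multiplicity is $\mu$. □

## 6. Worked Examples

**Example 1 (Parity removes a line of spurious solutions)**

For COP (1.1), we have $h=x_3^4$ and $I_1=\langle v_1,v_2,x_3^3\rangle$. The second limit is taken in

$$\sigma v_1=4x_1^2(3x_1-3+x_1x_2^2),\qquad\sigma v_2=2x_1^4x_2,\qquad x_3^3=0.$$

So $W$ consists of the $x_2$-axis $L$ and the point $p=(1,0,0)$. Near $L$, saturation adds the equation $2(3x_1-3+x_1x_2^2)v_2=x_1^2x_2v_1$, and $I_2$ is locally $\langle x_1^2,v_2,x_3^3\rangle$. Near $p$, it is $\langle x_1-1,x_2,x_3^3\rangle$. Hence

$$[I_2]=6N(L)+3N(\{p\}).$$

Step 3 already returns exactly the minimizer.

**Example 2 (The minimizer is an embedded set)**

Let $f=(x_1^2+x_2^2)^2$, with no constraints. Then $W=\mathcal V(x_1^2+x_2^2)$, so the minimizer $0$ is not a component of $W$. The equation $\nabla f=\sigma(1,0)$ has three solutions tending to $0$, and

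$$[I_2]=N(W)+3N(\{0\}).$$

The second limit thus produces the minimizer as a separate member. Step 4 removes $W$, which has no nonsingular real point.

**Example 3 (A stronger condition for every cost)**

Let $g=x_2^3-x_1^4$. The solutions of $\nabla h=\rho(-4,3)$ are $x=(t^2,t^3)$ with $2t^{14}(t-1)=\rho$, and fourteen of them tend to $0$. The fiber of $N(\mathcal V(g))$ over $0$ is $\{v_1=0\}$, which does not contain $(-4,3)$. Hence

$$[I_1]=N(\mathcal V(g))+14N(\{0\}).$$

Both the FJ conditions and the condition of [13] accept the origin for every cost. Theorem 5.2 gives $\Lambda^*=N(\mathcal V(g))$, which accepts it only if $\partial f/\partial x_1(0)=0$.

**Example 4 (The components must be described separately)**

Let $n\ge3$ and $d\ge2$. In the variables $x_1,\dots,x_{n-2},s,t$, minimize $t$ subject to

$$\prod_{a=0}^{d-1}(x_i-as)=0\quad(1\le i\le n-2),\qquad st=\sum_{i=1}^{n-2}d^{\,i-1}x_i.$$

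The feasible set consists of the $t$-axis and $d^{n-2}$ lines on which $t$ is constant. These lines meet the axis at distinct points. The local minimizers are the feasible points with $s\ne0$.

A polynomial of degree less than $d^{n-2}$ that vanishes on $M$ must vanish on the whole axis. Neither $\overline M$ nor $W$ contains the axis, because the cost takes finitely many values on them. So any single system defining either set, including the system of [13], has degree at least $d^{n-2}$. The linear bound in Theorem 5.1(e) can therefore hold only component by component. Since $M$ is not closed, this example also shows that no system of equations is necessary and sufficient in general.

## 7. Conclusion and Future Work

For equality-constrained polynomial problems, two limits of the localized penalty function produce every irreducible component of the Zariski closure of the set of local minimizers, each with odd multiplicity. After a final real test, this gives the strongest equation-type necessary condition for a given problem. The first limit gives, in the same way, the strongest first-order equations for a given feasible set.

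We have not bounded the running time of Algorithm 1, and its last step relies on a general decision procedure. A cheaper test for essential sets would be valuable. We also do not know whether the factor $3^c$ in Theorem 5.1(e) can be replaced by a polynomial in $c$.
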